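# POLYNOMIAL LAGRANGIANS AND THE COMPLEXITY OF INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

A spline Lagrangian turns an inequality constrained problem into one system of equations. We ask how many systems are needed when the Lagrangians are polynomials of degree $d$, strictly convex in the constraint values and strictly concave in the multipliers. We consider deterministic methods that learn about a linear program only by solving such systems exactly and by matrix-vector products. The program has $n$ variables and $m\ge 2n$ inequalities, a point of its central path is given, and $d$ is at most a small constant times $\sqrt m$. For relative accuracy $\varepsilon\le 1/10$, the worst-case number of steps is at least of order $\min\{n,\ d^{-1}\sqrt m\,\ln(1/\varepsilon)\}$. A new algorithm shows that this is sharp within a factor $\ln d$. When each system is a minimization in the primal variables, the bounds match, and the order is $\min\{n,\ d^{-1}(\ln d)\sqrt m\,\ln(1/\varepsilon)\}$. In this model, therefore, nonlinear equations of any fixed degree save only a constant factor over Newton steps.

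## 1. INTRODUCTION

In 1973 Mangasarian [14] showed that the Kuhn-Tucker points of a nonlinear program correspond to the unconstrained stationary points of each member of a large family of Lagrangians. A typical member represents the constraint $g_i(x)\le0$ by the term $((\alpha g_i(x)+y_i)_+^4-y_i^4)/4\alpha$. This smoothed the piecewise quadratic Lagrangian of Rockafellar [21], which had carried the method of multipliers [10, 18] over to inequalities. The aim was to hand inequalities to an equation solver. Such a solver, however, does not treat the knot of the spline exactly. Newton's method replaces the function by a quadratic at each step, and higher order methods [1, 17] use convex models of higher degree. The convergence results of [14] were local. In 1988 Renegar [19] proved that $O(\sqrt m\ln(1/\varepsilon))$ well-chosen quadratics suffice globally for a linear program with $m$ inequalities. Later, nonlinear subproblems of $\ell_p$ type helped to lower the iteration count to about $m^{1/3}$ for unit capacity flows [11].

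Our purpose is to find out how much nonlinear subproblems can save in general. A method may choose a new strictly convex-concave polynomial Lagrangian of degree $d$ at every step, and it receives the exact stationary point. The Lagrangian need not be separable and may have any number of multipliers. For deterministic methods and $d$ up to a small multiple of $\sqrt m$, we show that the square root remains, and that degree $d$ divides it by at most a multiple of $d$ (theorem 2.3). We also give an algorithm that divides it by a multiple of $d/\ln d$ (algorithm 4.2). This is exactly the best saving for methods that minimize in $x$ at each step, as the method of multipliers does. The hard problems are linear programs, so the lower bounds apply to every class of nonlinear programs that contains them.

Earlier lower bounds are of a different nature. Those of Todd and Ye [22], Deza, Nematollahi and Terlaky [7], and Allamigeon, Gaubert and Vandame [2] concern classes of interior point methods. We place no condition on the iterates. The bounds of [3, 17] concern methods that receive local derivatives of an unknown function, and those of [6, 8] count matrix-vector products. One of our steps already solves an arbitrary weighted least squares problem exactly. We know of no earlier lower bound for exact nonlinear steps of the present kind. The device of building the problem while the method runs is due to Nemirovski and Yudin [16].

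The problem studied in this paper is

**1.1** $$\text{minimize }\langle c,x\rangle\quad\text{subject to}\quad g(x)=Ax-e\le0,$$

where $A$ is an $m\times n$ matrix with $A^TA=I$, $e$ is a vector of ones, and $c=-A^Te$. The point $x=0$ with multiplier $e$ lies on the central path and has duality gap $m$. Any linear program in inequality form with full column rank and a given central point takes this form after a row scaling and a change of variables. We call $x$ an *$\varepsilon$-solution* if $g(x)\le\varepsilon e$ and $\langle c,x\rangle$ exceeds the optimal value by at most $\varepsilon m$. Norms are Euclidean, and $v_P$ and $v_{-P}$ are the parts of a vector $v$ inside and outside an index set $P$.

Section 2 defines the methods and states the main theorem. Section 3 gives a lower bound for convex subproblems that satisfy a symmetry condition. Section 4 gives the algorithm. Section 5 shows that polynomial Lagrangians satisfy the symmetry condition. Proofs are collected in the appendix.

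## 2. POLYNOMIAL LAGRANGIANS AND THE NUMBER OF STEPS

With problem 1.1 we associate Lagrangians of the form

**2.1** $$L(x,y)=\langle c,x\rangle+\lambda(g(x),y),\qquad \lambda:\mathbb R^m\times\mathbb R^k\to\mathbb R .$$

**2.2 Definition (Methods of degree $d$).** A method of degree $d$ is a deterministic procedure that knows $m,n,\varepsilon$, takes a sequence of steps, and outputs a point $x$. Each step is one of the following.

(a) The method chooses $k\ge0$ and a polynomial $\lambda$ of degree at most $d$ that is strictly convex in its first argument and strictly concave in its second. It receives $x$, $y$ and $g(x)$, where $(x,y)$ is the solution of $\nabla_xL=0$, $\nabla_yL=0$.

(b) The method chooses a vector and receives its product with $A$ or $A^T$.

It has no other access to $A$, and all other computation is free. It is a *minimization method* if it always takes $k=0$. Its multipliers then enter as coefficients of $\lambda$ and may be updated by any rule.

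The solution in (a) exists and is unique by theorem 5.1.

**2.3 Complexity theorem.** There are absolute constants $c_0,c_1,c_2>0$ with the following property. Let $m\ge2n$, $2\le d\le c_0\sqrt m$ and $0<\varepsilon\le1/10$, and put

$$H=\min\Big\{n,\ \frac{\sqrt m}{d}\ln\frac1\varepsilon\Big\},\qquad H^*=\min\Big\{n,\ \frac{\sqrt m\,\ln d}{d}\ln\frac1\varepsilon\Big\}.$$

(a) A method of degree $d$ that finds an $\varepsilon$-solution of every problem 1.1 takes at least $\lfloor c_1H\rfloor$ steps on some problem.

(b) If it is a minimization method, it takes at least $\lfloor c_1H^*\rfloor$ steps on some problem.

(c) Some minimization method of degree $d$ finds an $\varepsilon$-solution of every problem 1.1 in at most $c_2H^*$ steps.

**2.4 Remark (Scope).** Steps of degree 2 include the Newton steps of interior point methods. Proximal terms are allowed, since $\|x-\bar x\|=\|g(x)-g(\bar x)\|$. Indefinite Newton systems and randomized methods are not covered. Some restriction of the latter kind is necessary when $m$ is much larger than $n$: the randomized method of Lee and Sidford [13] solves only about $\sqrt n\ln(1/\varepsilon)$ linear systems, up to logarithmic factors. We do not know whether the factor $\ln d$ can be saved by steps with $k>0$. No attempt has been made to obtain good constants.

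**2.5 Remark (The two hypotheses on $\lambda$).** If splines are admitted, one system suffices [14, 21]. One system also suffices if convexity and concavity are dropped. For example, use for each constraint the term $\eta_1^2\xi+\eta_2(\xi+\eta_3^2)^2$, where $\xi=g_i(x)$. Stationarity in $\eta$ says that $\xi=-\eta_3^2$ and $\eta_1\xi=0$, and the derivative in $\xi$ is then $\eta_1^2$. This gives the Kuhn-Tucker conditions.

## 3. LOWER BOUNDS

An inequality resists motion in one direction and permits it in the opposite one. The lower bound depends only on how well a subproblem can imitate this behavior.

**3.1 Definition (Balanced functions).** Let $\kappa\ge1$. A real function $F$ on a Euclidean space is *$\kappa$-balanced* if it is differentiable and strictly convex, $F(v)/\|v\|\to\infty$ as $\|v\|\to\infty$, and the remainder

$$f_v(h)=F(v+h)-F(v)-\langle\nabla F(v),h\rangle$$

satisfies $f_v(-h/\kappa)\le f_v(h)$ for all $v$ and $h$.

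By convexity, the property persists when $\kappa$ is increased. It is related to the engulfing property of sections [9] and to the symmetry coefficient of a Bregman distance [4].

Put $v=-Ax$. Problem 1.1 then asks for the minimum of $\langle e,v\rangle$ over the range of $A$ subject to $e+v\ge0$. Step 2.2(a) minimizes over the same subspace the function

**3.2** $$F(v)=\langle e,v\rangle+\max_y\lambda(-e-v,y),$$

and $y$ is determined by $v$.

**3.3 Lower bound theorem.** Let $m\ge2n$, $m\ge4\cdot10^{12}\kappa$ and $0<\varepsilon\le1/10$. Replace step 2.2(a) by the following: the method chooses any $\kappa$-balanced $F$ on $\mathbb R^m$, and receives the minimizer $x$ of $F(-Ax)$ together with $Ax$. A deterministic method of this kind that finds an $\varepsilon$-solution of every problem 1.1 takes, on some problem, at least

$$T=\Big\lfloor\min\Big\{\frac n4,\ \frac1{8\cdot10^6}\sqrt{\frac m\kappa}\,\ln\frac1\varepsilon\Big\}\Big\rfloor\quad\text{steps.}$$

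A step reveals one vector in the range of $A$, the minimizer, and one vector orthogonal to that range, the gradient there. The next lemma lets us give each of them a sizable positive entry and a sizable negative entry. The inequalities then prevent a long move along either vector.

**3.4 Blocking lemma.** Let $F$ be $\kappa$-balanced on $\mathbb R^R$, where $R$ is a finite index set. Put $K=100\sqrt\kappa$, and let $J\subset R$ have at least $5K^2$ elements. Then there are distinct $i_1,i_2,j_1,j_2\in J$ and orthogonal vectors $v,w\in\mathbb R^R$ such that:

(a) $v_{i_1},w_{j_1}\ge\frac12$ and $v_{i_2},w_{j_2}\le-\frac12$;

(b) the entries of $v$ and $w$ at these four indices are at most $4K^2$ in absolute value, and the remaining part of each vector has norm at most $3K$;

(c) $\nabla F(\bar v)$ is a multiple of $w$ for some multiple $\bar v$ of $v$.

## 4. A COMPUTATIONAL ALGORITHM

The algorithm replaces the logarithmic barrier by a function defined everywhere, a device familiar from [5]. Our replacement is a convex polynomial. It follows $-\ln t$ over a long interval to the right of $1$ and rises steeply before $t$ reaches $0$. It is built from the classical Chebyshev approximation of $1/t$.

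Let $4\le Q\le m$, $b=3Q$ and $\eta=1/(210b^2)$. Let $\mathcal T_\ell$ be the Chebyshev polynomial of degree $\ell$, and put

$$C(t)=\mathcal T_\ell\Big(\frac{b+0.1-2t}{b-0.1}\Big),$$

where $\ell$ is the least integer for which $C(3/40)\ge40\sqrt Q/\eta$. Define the polynomials

**4.1** $$\pi(t)=\frac{1-C(t)/C(0)}t+\eta C(t),\qquad \psi(t)=1-\int_1^t\pi^2,\qquad \varphi(t)=-\int_1^t\psi .$$

Since $\varphi''=\pi^2$, the polynomial $\varphi$ is strictly convex on $\mathbb R$.

**4.2 Polynomial multiplier algorithm.** Put $\delta=0.1\sqrt{Q/m}$, $x^0=0$, $y^0=e$ and $\mu_0=1$. For $j=0,1,\dots$:

(a) Set $\mu_{j+1}=\mu_j/(1+\delta)$.

(b) Let $x^{j+1}$ be the unconstrained minimizer of
$$\langle c,x\rangle+\mu_{j+1}\sum_{i=1}^m\varphi\big(-y_i^j\,g_i(x)\big).$$

(c) Set $y_i^{j+1}=-1/g_i(x^{j+1})$ for $i=1,\dots,m$.

**4.3 Convergence and rate of convergence of algorithm 4.2.** The degree of $\varphi$ is $O(\sqrt Q\ln Q)$. For every problem 1.1, all iterates are strictly feasible, and $\langle c,x^j\rangle$ exceeds the optimal value by at most $2m(1+\delta)^{-j}$. Hence $\lceil11\sqrt{m/Q}\,\ln(2/\varepsilon)\rceil$ steps give an $\varepsilon$-solution.

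**4.4 Remark.** The algorithm needs no line search and no recentering. Theorem 4.3 counts subproblems, and makes no claim about the arithmetic needed to solve them.

## 5. GENERATION OF BALANCED FUNCTIONS

The constants in the next theorem depend on the degree alone. In particular, they do not depend on the number of multipliers.

**5.1 Theorem (Polynomial Lagrangians are balanced).** Let $\lambda$ be as in 2.2(a), with $d\ge2$. Then $L$ has exactly one stationary point, and its $x$-part minimizes $F(-Ax)$, where $F$ is given by 3.2. The function $F$ is $\kappa$-balanced with

(a) $\kappa=(2d/\ln d)^2$ if $k=0$;

(b) $\kappa=80d^2$ for every $k$.

Theorem 3.3 also applies to some functions that are not polynomials. An example is

**5.2** $$F(v)=q(v)+\sum_i\omega_i|v_i-a_i|^p,\qquad p>1,\quad\omega_i>0,$$

with $q$ a convex quadratic. By homogeneity and compactness, the remainder of $|t|^p$ at $a$ lies between two positive multiples of $h^2(|a|+|h|)^{p-2}$, which is even in $h$. Thus $f_v(-h)\le\kappa f_v(h)$ with $\kappa$ depending only on $p$, and convexity makes $F$ $\kappa$-balanced. So for fixed $p$, exact $\ell_p$ regression also saves only a constant factor in the setting of theorem 3.3.

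## APPENDIX

### Proof of Theorem 2.3

Parts (a) and (b) follow from theorems 3.3 and 5.1 when $c_0$ is small enough.

For (c), note first that $n$ products reveal $A$. If $d$ exceeds a suitable absolute constant, apply theorem 4.3 with $Q$ a small constant multiple of $(d/\ln d)^2$. Then $4\le Q\le m$ and $\varphi$ has degree at most $d$.

For smaller $d$ use the short-step primal-dual method [12, 15]. From a central point it reduces the gap by the factor $\varepsilon$ in $O(\sqrt m\ln(1/\varepsilon))$ Newton steps. At slacks $s$ and multipliers $u$, with target $\mu$, its step minimizes
$$\langle c,x\rangle+\sum_i\big(u_i\Delta_i^2/2-\mu\Delta_i\big)/s_i,\qquad \Delta=-g(x)-s,$$
and the new multipliers are $(\mu-u_i\Delta_i)/s_i$. This is a step of degree 2 with $k=0$. ∎

### Proof of Lemma 3.4

If $\nabla F(0)=0$, choose any four indices. Let $v$ be $(1,-1)$ on $\{i_1,i_2\}$, let $w$ be $(1,-1)$ on $\{j_1,j_2\}$, let both vanish elsewhere, and take $\bar v=0$. Assume from now on that the minimizer $v^*$ of $F$ is not $0$.

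*Choice of a level.* Form $\lfloor|J|/2\rfloor$ disjoint pairs in $J$. For $F(v^*)<\alpha<F(0)$ and a pair $P$, put
$$\theta_P(\alpha)=\max\{\|a_P\|/\|a\| : F(a)\le\alpha\}.$$
The sublevel sets are compact, exclude $0$, and vary continuously with $\alpha$. So $\theta_P$ is continuous.

As $\alpha\to F(0)$, the sublevel set eventually meets any given ray of descent from $0$. Hence $\theta_P\to1$. As $\alpha\to F(v^*)$, we have $\theta_P\to\|v_P^*\|/\|v^*\|$, which exceeds $1/\sqrt2$ for at most one pair. We can therefore fix $\alpha$ so that the median of the $\theta_P$ is $K/\sqrt{1+K^2}$.

Let $S=\{F\le\alpha\}$. At least half of the pairs are *soft*: some $a\in S$ has $\|a_P\|\ge K\|a_{-P}\|$. At least half are *stiff*: every $a\in S$ has $\|a_P\|\le K\|a_{-P}\|$.

Let $z_\rho$ minimize $F$ on the ball of radius $\rho$ about $0$. As $\rho$ goes from $0$ to $\|v^*\|$, the number $F(z_\rho)+\frac12\rho\|\nabla F(z_\rho)\|$ moves continuously from $F(0)$ to $F(v^*)$. Choose $\rho$ where it equals $\alpha$, and put $z=z_\rho$. The lemma is unaffected if we scale the argument of $F$, scale its values, or add a constant. So we may assume

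**A.1** $$\|z\|=1,\qquad F(z)=0,\qquad\nabla F(z)=-z,\qquad S=\{F\le\tfrac12\}.$$

With $f=f_z$ we have $F(z+h)=f(h)-\langle z,h\rangle$. Thus

**A.2** $$0\le f(a-z)\le\langle z,a\rangle-\tfrac12\qquad\text{for }a\in S.$$

At most $K^2$ pairs have $\|z_P\|>1/K$. Among the others choose three different pairs: soft pairs $P_1,P_2$ and a stiff pair $N=\{j_1,j_2\}$.

*Soft pairs allow motion in both directions.* Let $P$ be $P_1$ or $P_2$, let $a\in S$ show that it is soft, and put $M=\|a_P\|$. By A.2,
$$\tfrac12\le\langle z,a\rangle\le2M/K.$$
Hence $\gamma=K/(16M)\le\frac14$. The vector $h=\gamma(a-z)$ satisfies
$$f(h)\le\tfrac18,\qquad|\langle z,h\rangle|\le\tfrac18,\qquad\|h_{-P}\|\le\tfrac5{16},\qquad\|h_P\|\ge K/17 .$$
Its larger entry in $P$ has absolute value at least $K/25$. Since $F$ is balanced and convex, $f(th)\le\frac18$ for $|t|\le1/\kappa$. So $z+th\in S$ for all $|t|\le1/\kappa=10^4/K^2$.

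Taking suitable multiples of $h$, we obtain for $r=1,2$ an index $i_r\in P_r$ and a vector $h^r$ such that, with $\zeta=100/K$,

**A.3** $$z\pm h^r\in S,\qquad h^r_{i_r}=\zeta,\qquad\max_{i\in P_r}|h^r_i|=\zeta,\qquad\|h^r_{-P_r}\|\le8\zeta/K.$$

*Construction of $v$ and $w$.* Let $R'=R\setminus\{i_1,i_2,j_1,j_2\}$. Let $Z$ be the compact convex set of vectors $a$ with
$$a_{i_1}=1,\quad a_{i_2}=-1,\quad a_{j_1}-a_{j_2}=2K^2,\quad|a_{j_1}+a_{j_2}|\le6K^2,\quad\|a_{R'}\|\le K.$$
On $Z$ we have $\|a_N\|\ge\sqrt2K^2>K\|a_{-N}\|$. As $N$ is stiff and $0\notin S$, the closed convex cone generated by $Z$ misses $S$.

Let $\bar v$ minimize $F$ on this cone, and put $w=\nabla F(\bar v)$. Then $\langle w,\bar v\rangle=0$, and $\langle w,a\rangle\ge0$ on $Z$. Since $F(\bar v)>\frac12$, convexity gives $\langle w,a\rangle<0$ on $S$. In particular $w\ne0$. Write
$$w_{j_1}=\beta'+\beta,\quad w_{j_2}=\beta'-\beta,\quad\beta^*=|\beta|+|\beta'|,\quad\nu=\|w_{R'}\|,\quad\omega=\max_r|w_{i_r}|.$$

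By A.3, $|\langle w,h^r\rangle|\le|\langle w,z\rangle|$. For the $r$ that attains $\omega$, this gives
$$\zeta\Big(\omega-\nu-\frac8K(\nu+\omega+2\beta^*)\Big)\le\nu+\frac{2\omega+2\beta^*}K .$$
Since $K\ge100$, we get $90\omega\le(K+108)\nu+18\beta^*$, and so

**A.4** $$\omega\le K\nu/40+\beta^*/5 .$$

The minimum of $\langle w,a\rangle$ over $Z$ is nonnegative. With A.4 this yields
$$2K^2\beta\ \ge\ 6K^2|\beta'|+K\nu-2\omega\ \ge\ 6K^2|\beta'|+0.95K\nu-0.4\beta^* .$$
If $\beta\le0$, this inequality and A.4 force $w=0$. Hence $\beta>0$, and we rescale $w$ so that $\beta=1$. Then $|\beta'|\le\frac12$, $\nu\le3K$ and $\omega\le K^2$. So $w$ satisfies (a) and (b).

If $\bar v\ne0$, let $v$ be its multiple in $Z$. If $\bar v=0$, let $v_{i_1}=1$, $v_{i_2}=-1$ and $v_{j_1}=(w_{i_2}-w_{i_1})/w_{j_1}$, with all other entries zero. In both cases $v\perp w$ and (a), (b), (c) hold. ∎

### Proof of Theorem 3.3

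We may assume $T\ge1$. Put
$$K=100\sqrt\kappa,\qquad\delta=10^4K/\sqrt m\le\tfrac12,\qquad\rho_t=(1-\delta)^t,\qquad r_t=m-4t.$$
Since $T\le n/4\le m/8$, we have $r_t\ge m/2$ for $t\le T$.

Suppose that a method always stops within $T-1$ steps. We play rounds $t=0,\dots,T-1$: one for each step, one for the output, and idle rounds if any remain. Afterwards we exhibit a matrix $A$ that agrees with all answers and for which the output is not an $\varepsilon$-solution.

*The state.* Before round $t$ we have a partition of $\{1,\dots,m\}$ into sets $B_t,N_t,R_t$ of sizes $2t,2t,r_t$. We also have orthogonal subspaces $V_t,W_t\subset\mathbb R^m$ with these properties.

(i) Restriction of coordinates maps $V_t$ bijectively onto $\mathbb R^{B_t}$, and $W_t$ bijectively onto $\mathbb R^{N_t}$.

(ii) Some $s^t\in e+V_t$ vanishes on $B_t$, some $u^t\in e+W_t$ vanishes on $N_t$, and all entries of both on $R_t$ equal $\rho_t$.

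Finally, we have a linear isometry $A_t$ from a subspace $X_t\subset\mathbb R^n$ onto $V_t$. At $t=0$ all these subspaces are zero.

Let $a\in\mathbb R^{R_t}$. By (i), it has a unique extension $\hat a\in W_t^\perp$ that vanishes on $B_t$, and a unique extension $\check a\in V_t^\perp$ that vanishes on $N_t$. A dimension count shows that $V_t^\perp$ is the direct sum of $W_t$ and the space of all $\check a$. Comparing supports, and using (ii), we find

**A.5** $$\langle\hat a,\check a'\rangle=\langle a,a'\rangle,\qquad\langle e,\hat a\rangle=\langle u^t,\hat a\rangle=\rho_t\langle e,a\rangle,\qquad\langle e,\check a\rangle=\rho_t\langle e,a\rangle .$$

*A round.* Let $F$ be the function chosen by the method. If it asks for $A^Tu$, take $F(a)=\frac12\|a-u\|^2$. In all other rounds take $F(a)=\frac12\|a\|^2$. Define
$$\tilde F(a)=\min_{h\in V_t}F(\hat a+h),\qquad a\in\mathbb R^{R_t}.$$

This function is strictly convex and grows superlinearly. Let $a^\circ\in\hat a+V_t$ attain the minimum. Then $\nabla F(a^\circ)\perp V_t$. The convex function $\tilde F$ is touched from above at $a$ by a differentiable function, so it is differentiable there. By A.5 its gradient $a'$ is characterized by $\nabla F(a^\circ)\in\check a'+W_t$. Its remainder at $a$, for an increment $a''$, is $\min_{h\in V_t}f_{a^\circ}(\hat a''+h)$. Hence $\tilde F$ is $\kappa$-balanced.

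Apply lemma 3.4 to $\tilde F$ and to a set $J_t\subset R_t$, specified below, with $|J_t|\ge m/4\ge5K^2$. We obtain $v,w,\bar v$ and a set $I_t=\{i_1,i_2,j_1,j_2\}$. Move $i_1,i_2$ to $B_{t+1}$ and $j_1,j_2$ to $N_{t+1}$.

Define $p,q\in\mathbb R^{R_t}$ as follows. All their entries on $R_{t+1}$ equal $\delta$, and
$$p_{i_1}=p_{i_2}=q_{j_1}=q_{j_2}=1,\qquad p_{j_1}+p_{j_2}=q_{i_1}+q_{i_2}=-\tfrac12\delta^2r_{t+1},\qquad\langle p,w\rangle=\langle q,v\rangle=0 .$$
These equations are solvable by 3.4(a), and they imply $\langle p,q\rangle=0$. Put
$$V_{t+1}=V_t+\operatorname{span}\{\hat v,\hat p\},\qquad W_{t+1}=W_t+\operatorname{span}\{\check w,\check q\}.$$
These spaces are orthogonal by A.5. Property (i) persists because the new restriction matrices are block triangular with nonsingular diagonal blocks. Property (ii) holds with $s^{t+1}=s^t-\rho_t\hat p$ and $u^{t+1}=u^t-\rho_t\check q$.

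Extend $A_t$ to an isometry $A_{t+1}$ from some $X_{t+1}\supset X_t$ onto $V_{t+1}$. If the method asked for $Ax$, or gave the output $x$, choose $X_{t+1}$ to contain $x$.

By 3.4(c), $\bar v^\circ\in V_{t+1}$ and $\nabla F(\bar v^\circ)\in W_{t+1}$. So $\bar v^\circ$ minimizes $F$ on every subspace between $V_{t+1}$ and $W_{t+1}^\perp$. We answer a minimization with $x=-A_{t+1}^{-1}\bar v^\circ$ and $Ax=-\bar v^\circ$. We answer a request for $A^Tu$ with $A_{t+1}^{-1}\bar v^\circ$, and a request for $Ax$ with $A_{t+1}x$. These answers are correct for every isometry $A$ that extends $A_{t+1}$ and has its range in $W_{t+1}^\perp$.

*Choice of $J_t$.* Let $v^\tau,w^\tau$ be the vectors of round $\tau$, and put $y_\tau(i)=|v_i^\tau|+|w_i^\tau|$ for $i\in R_{\tau+1}$. We shall arrange that

**A.6** $$\sum_{t>\tau}(1-\delta)^{t-\tau}\sum_{i\in I_t}y_\tau(i)\le\tfrac1{20}\qquad\text{for every }\tau .$$

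The argument uses a quadratic potential of the kind common in online balancing. Put $\theta=\sqrt{1-\delta}$ and $\bar y=9K/\sqrt m$. Since $\|y_\tau\|\le6K$, the mean of $y_\tau^2$ over $R_t$ is at most $\bar y^2$ for $t>\tau$. Define
$$Y_{\tau t}=\theta^{t-\tau}\sum_{i\in I_t}y_\tau(i),\qquad D_{\tau,\tau+1}=0,\qquad D_{\tau,t+1}=\theta\big(D_{\tau t}+Y_{\tau t}-16\bar y\theta^{t-\tau}\big)_+ .$$
The numbers $D_{\tau t}$ are known before round $t$. Let $J_t$ consist of those $i\in R_t$ for which
$$\sum_{\tau<t}D_{\tau t}\theta^{t-\tau}y_\tau(i)\le4\bar y\sum_{\tau<t}D_{\tau t}\theta^{t-\tau}\qquad\text{and}\qquad\sum_{\tau<t}\theta^{2(t-\tau)}y_\tau(i)^2\le4\bar y^2/\delta .$$
By Markov's inequality each condition excludes at most a quarter of $R_t$. So $|J_t|\ge m/4$.

Let $\Phi_t=\sum_{\tau<t}D_{\tau t}^2$, and expand the squares in $\Phi_{t+1}$. The first condition makes the sum of the cross terms nonpositive. The second gives $\sum_\tau Y_{\tau t}^2\le64\bar y^2/\delta$. Therefore
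$$\Phi_{t+1}\le(1-\delta)\big(\Phi_t+(64+256)\bar y^2/\delta\big).$$
It follows that $\Phi_t\le320\bar y^2/\delta^2$, so every $D_{\tau t}$ is at most $18\bar y/\delta$.

Now multiply the inequality
$$Y_{\tau t}\le16\bar y\theta^{t-\tau}+D_{\tau,t+1}/\theta-D_{\tau t}$$
by $\theta^{t-\tau}$ and sum over $t>\tau$. Apart from $D_{\tau,\tau+1}=0$, the $D$'s receive nonnegative coefficients with total at most $2$. So the left side of A.6 is at most $52\bar y/\delta=0.0468$, which proves A.6.

*Two nonnegative certificates.* By (i) there is a unique $\sigma$ supported on $B_T$ with $\sigma-e\perp V_T$. We show that $\sigma\ge0$.

Let $\sigma_t^1,\sigma_t^2$ be its entries at the indices $i_1,i_2$ of round $t$. Put $\Sigma_t=\sigma_t^1+\sigma_t^2$ and $M_t=\sum_{t'\ge t}\Sigma_{t'}$, with $M_T=0$. Orthogonality to the vector $\hat p$ of round $t$ gives, by A.5,

**A.7** $$\Sigma_t+\delta M_{t+1}=\rho_t\big(2+(\delta-\delta^2/2)\,r_{t+1}\big).$$

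With $\Gamma_t=\rho_t^2r_t$, this says that $\rho_tM_t-\rho_{t+1}M_{t+1}=\frac12(\Gamma_t-\Gamma_{t+1})$. Hence

**A.8** $$\rho_tM_t=\tfrac12(\Gamma_t-\Gamma_T).$$

In particular $0\le M_{t+1}\le\rho_{t+1}r_{t+1}/2$. Substitution in A.7 gives
$$\rho_t\delta m/4\le\Sigma_t\le2\rho_t\delta m .$$

Orthogonality to the vector $\hat v$ of round $t$ gives
$$v_{i_1}\sigma_t^1+v_{i_2}\sigma_t^2=\Delta_t,\qquad\text{where}\quad\Delta_t=\rho_t\langle e,v\rangle-\sum_{i\in B_T\setminus B_{t+1}}v_i\sigma_i .$$
By 3.4(b), $|\langle e,v\rangle|\le3K\sqrt m+16K^2\le4K\sqrt m$. Assume, by backward induction, that the entries of $\sigma$ from later rounds $t'$ are nonnegative. Each is then at most $2\rho_{t'}\delta m$, and A.6 gives
$$|\Delta_t|\le\rho_t\delta m\big(4\cdot10^{-4}+\tfrac1{10}\big)\le\Sigma_t/2 .$$
By 3.4(a),
$$(v_{i_1}-v_{i_2})\sigma_t^1=\Delta_t-v_{i_2}\Sigma_t\ge0,\qquad(v_{i_1}-v_{i_2})\sigma_t^2=v_{i_1}\Sigma_t-\Delta_t\ge0 .$$
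This completes the induction.

The same argument, with $q$ and $w$, gives a vector $\sigma'\ge0$ supported on $N_T$ with $\sigma'-e\perp W_T$. By A.8,
$$\langle e,\sigma\rangle=\langle e,\sigma'\rangle=M_0=\tfrac12(m-\Gamma_T).$$

*The hard problem.* Since $2T+1\le n\le m-2T$, there is an $n$-dimensional subspace $V\subset W_T^\perp$ containing $V_T$ and $\sigma'-e$. Extend $A_T$ to an isometry $A$ of $\mathbb R^n$ onto $V$. All answers are correct for this $A$.

The vector $\sigma'$ is a feasible slack vector, so the optimal value is at most $M_0-m$. The output $x$ has $a=-Ax\in V_T$. If $g(x)\le\varepsilon e$, then $a\ge-(1+\varepsilon)e$, and
$$\langle c,x\rangle=\langle e,a\rangle=\langle\sigma,a\rangle\ge-(1+\varepsilon)M_0 .$$
The error of $x$ is thus at least $\Gamma_T-\varepsilon m/2$. Finally $T\le\ln(1/\varepsilon)/(8\delta)$ and $1-\delta\ge\exp(-2\delta)$, so
$$\Gamma_T\ge\tfrac m2\exp(-4\delta T)\ge\tfrac m2\sqrt\varepsilon>\tfrac32\varepsilon m .$$
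Hence $x$ is not an $\varepsilon$-solution. ∎

### Proof of Theorem 4.3

*The polynomial.* From $\mathcal T_\ell(1+a)\ge\frac12(1+\sqrt{2a})^\ell$ for $a\ge0$, we get $C(3/40)\ge\frac12(1+(10b)^{-1/2})^\ell$. So $\ell=O(\sqrt Q\ln Q)$, and $\varphi$ has degree $2\ell+2$.

Since $C(0)\ge40/\eta$, for $t\ge1/20$ the difference $\pi(t)-1/t$ equals $C(t)$ times a number in $[\eta/2,\eta]$. Hence $|\pi^2-t^{-2}|\le21\eta$ on $[1/10,b]$. Also $\pi\ge1/t$ on $[1/20,1/10]$, and $\pi\ge20\sqrt Q$ on $[1/20,3/40]$. Integration gives $\psi(1/20)\ge1+10Q$ and

**A.9** $$-\frac{|t-1|}{10b^2}\le\psi(t)-\frac1t\le\frac{|t-1|}{10b^2},$$

where the left inequality holds on $[1/20,b]$ and the right one on $[1/10,b]$.

Put $E(t)=(t-1)(1-\psi(t))$. From these facts and the monotonicity of $\psi$,

**A.10** $$E(t)\ge0.8\,(t-1)^2/t\quad\text{for }t\ge\tfrac1{20},\qquad E(t)\ge10Q(1-t)\quad\text{for }t<\tfrac1{20}.$$

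Suppose $E(r)\le Q$. Then $1/20\le r\le b$. Put $\gamma(r)=r\psi(r)$ and $\epsilon_r=|r-1|/(10b)$, so that $\epsilon_r\le0.1$ and $\epsilon_r^2\le E(r)/80$. By A.9 and the definition of $E$,

**A.11** $$\gamma(r)\ge1-\epsilon_r,\qquad\gamma(r)\le\begin{cases}1+\epsilon_r&\text{if }r\ge0.1,\\ 0.1+E(r)/9&\text{if }r<0.1.\end{cases}$$

*A scalar inequality.* Put $\chi=(1+\delta)\gamma(r)-1$, and recall that $\delta\le0.1$. We claim that for every real $t$,

**A.12** $$(1-t)\chi\le\tfrac12E(t)+\tfrac14E(r)+2\delta^2 .$$

There are four cases.

1. If $t\ge1$, the left side is at most $(t-1)\epsilon_r\le0.2\min\{(t-1)^2,t-1\}+1.25\epsilon_r^2$.
2. If $1/20\le t<1$ and $r\ge0.1$, it is at most $(1-t)(\delta+1.1\epsilon_r)\le0.4(1-t)^2+1.25\delta^2+2\epsilon_r^2$.
3. If $1/20\le t<1$ and $r<0.1$, it is at most $E(r)/8$.
4. If $t<1/20$, it is at most $Q(1-t)$.

In each case A.12 follows from A.10.

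*The iteration.* Write $s^j=-g(x^j)$. We prove by induction that $s^j>0$, and that there are vectors $u^j,r$ with
$$A^Tu^j=-c,\qquad u_i^js_i^j=\mu_j\gamma(r_i),\qquad\sum_iE(r_i)\le Q .$$
For $j=0$ take $u^0=r=e$.

Given the claim for $j$, put $t_i=s_i^{j+1}/s_i^j$ and $u_i^{j+1}=\mu_{j+1}\psi(t_i)/s_i^j$. Stationarity in 4.2(b) says that $A^Tu^{j+1}=-c$. Hence $\langle s^{j+1}-s^j,\,u^{j+1}-u^j\rangle=0$, which can be written as
$$\sum_iE(t_i)=\sum_i(1-t_i)\big((1+\delta)\gamma(r_i)-1\big).$$
By A.12, $\sum_iE(t_i)\le Q/2+4m\delta^2\le Q$. Thus every $t_i\ge1/20$, so $s^{j+1}>0$. Also $u_i^{j+1}s_i^{j+1}=\mu_{j+1}\gamma(t_i)$. This completes the induction.

By A.11, $u^j>0$, so $u^j$ is dual feasible. The duality gap is
$$\langle u^j,s^j\rangle\le\mu_j(1.1m+Q/9)\le2m(1+\delta)^{-j}.$$
The step count follows from $\ln(1+\delta)\ge\delta/1.1$. ∎

### Proof of Theorem 5.1

On every line, a strictly convex polynomial has even degree at least $2$ and a positive leading coefficient. Being convex, it therefore grows superlinearly. So $G(\xi)=\max_y\lambda(\xi,y)$ is attained at a unique point $y(\xi)$. Concavity and uniqueness make $y(\xi)$ continuous. Hence $G$ is differentiable, with $\nabla G(\xi)=\nabla_\xi\lambda(\xi,y(\xi))$.

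The function $G$ is strictly convex, and it grows superlinearly because $G\ge\lambda(\cdot,0)$. The stationarity equations of $L$ say that $y=y(g(x))$ and that $x$ minimizes $\langle c,x\rangle+G(g(x))=F(-Ax)$. They thus have exactly one solution.

It remains to check the inequality in 3.1 for $G$. Let $f$ be the remainder of $G$ at some point. We use Chebyshev's extremal property [20]: if a polynomial $p$ of degree at most $d$ satisfies $|p|\le1$ on $[0,1]$, then

**A.13** $$|p(-\tau)|\le\mathcal T_d(1+2\tau)\le\exp(2d\sqrt\tau)\qquad\text{for }\tau>0 .$$

(a) If $k=0$, then $f(th)/t$ is a polynomial in $t$. By convexity its values on $[0,1]$ lie in $[0,f(h)]$. So $f(-\tau h)\le\tau\exp(2d\sqrt\tau)f(h)$. For $\tau=(\ln d)^2/(4d^2)$ the factor equals $(\ln d)^2/(4d)\le1$.

(b) After a translation and the subtraction of an affine function, we may assume that $\lambda$ and $\nabla\lambda$ vanish at the origin and that $f=G$. The map $M=(\nabla_\xi\lambda,-\nabla_y\lambda)$ is monotone, and $M(0)=0$. Put
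$$h_1=h/2,\qquad h_2=-h/\kappa,\qquad z_i=(h_i,y(h_i)).$$
Then $M(z_i)=(\nabla f(h_i),0)$. Let $D_i=\langle\nabla f(h_i),h_i\rangle$.

The polynomial $p_i(t)=\langle M(tz_i),z_i\rangle$ is nondecreasing, with $p_i(0)=0$ and $p_i(1)=D_i$. For $\tau=1/(4d^2)$, A.13 gives $|p_i(-\tau)|\le3D_i$.

Put $a(s)=\langle M(sz_1),z_2\rangle$ and $b(t)=\langle M(tz_2),z_1\rangle$. Monotonicity at the points $sz_1$ and $tz_2$ says that
$$t\,a(s)+s\,b(t)\le s\,p_1(s)+t\,p_2(t).$$
Add the cases $(s,t)=(1,-\tau)$ and $(-\tau,1)$ to $1/\tau$ times the case $(-\tau,-\tau)$. The terms $a(-\tau)$ and $b(-\tau)$ cancel, leaving
$$-\tau\big(a(1)+b(1)\big)\le(4+3\tau)(D_1+D_2)\le5(D_1+D_2).$$
Here $a(1)=-2D_1/\kappa\le0$, $b(1)=-\kappa D_2/2$ and $\tau\kappa=20$. So $D_2\le D_1$. By convexity,
$$f(-h/\kappa)\le D_2\le D_1\le f(h)-f(h/2)\le f(h).\qquad∎$$

## REFERENCES

1. A. A. Ahmadi, A. Chaudhry and J. Zhang, Higher-order Newton methods with polynomial work per iteration, *Adv. Math.* 452 (2024).
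2. X. Allamigeon, S. Gaubert and N. Vandame, No self-concordant barrier interior point method is strongly polynomial, STOC 2022; arXiv:2201.02186.
3. Y. Arjevani, O. Shamir and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, *Math. Program.* 178 (2019).
4. H. H. Bauschke, J. Bolte and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity, *Math. Oper. Res.* 42 (2017).
5. A. Ben-Tal and M. Zibulevsky, Penalty/barrier multiplier methods for convex programming problems, *SIAM J. Optim.* 7 (1997).
6. M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
7. A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds, *Math. Program.* 113 (2008).
8. J. Diakonikolas and G. Kornowski, Nearly-tight oracle complexity of packing and covering linear programs, arXiv:2611.30805.
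9. C. E. Gutiérrez and Q. Huang, Geometric properties of the sections of solutions to the Monge-Ampère equation, *Trans. Amer. Math. Soc.* 352 (2000).
10. M. R. Hestenes, Multiplier and gradient methods, *J. Optim. Theory Appl.* 4 (1969).
11. T. Kathuria, Y. P. Liu and A. Sidford, Unit capacity maxflow in almost $O(m^{4/3})$ time, FOCS 2020.
12. M. Kojima, S. Mizuno and A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, *Math. Program.* 44 (1989).
13. Y. T. Lee and A. Sidford, Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves, arXiv:1910.08033.
14. O. L. Mangasarian, Unconstrained Lagrangians in nonlinear programming, Computer Sciences Technical Report 174, University of Wisconsin, 1973.
15. R. D. C. Monteiro and I. Adler, Interior path following primal-dual algorithms. Part I: Linear programming, *Math. Program.* 44 (1989).
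16. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
17. Yu. Nesterov, Implementable tensor methods in unconstrained convex optimization, *Math. Program.* 186 (2021).
18. M. J. D. Powell, A method for nonlinear constraints in minimization problems, in *Optimization* (R. Fletcher, ed.), Academic Press, 1969.
19. J. Renegar, A polynomial-time algorithm, based on Newton's method, for linear programming, *Math. Program.* 40 (1988).
20. T. J. Rivlin, *Chebyshev Polynomials*, second edition, Wiley, 1990.
21. R. T. Rockafellar, A dual approach to solving nonlinear programming problems by unconstrained optimization, *Math. Program.* 5 (1973).
22. M. J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.* 62 (1996).
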